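# Revising Preferences with Interval Orders: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chomicki proved that if an interval order and a strict partial order never rank a pair of tuples in opposite ways, then the transitive closure of their union, prioritized composition or Pareto composition is a strict partial order. If the interval order is a weak order, no closure is needed. We prove this theorem in full without analyzing minimal cycles: it is enough to define one set of tuples and check that no edge leaves it. Under the same hypotheses, this set yields a first-order formula for the closure. The companion theorem on prioritized revision by a 1-compatible interval order follows as a corollary. We also derive his theorem on definable weak-order extensions of interval orders from a classical one-line construction.

## 1 Introduction

A *preference query* selects from a database the tuples that are undominated under a given binary preference relation [Cho03]. A user who dislikes the answer may supply further preferences. In the framework of [Cho07], these are composed with the old ones, and the result is closed transitively. The danger is that the closure contains a cycle, in which case a query over a nonempty relation may return nothing.

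**Example 1.** Over the schema *Flight(Airline, Price)*, a user prefers the cheaper of two flights with the same airline:

$$(l,p)\succ(l',p')\ \equiv\ l=l'\wedge p<p'.$$

She then adds that a LOT flight at 500 is better than any other airline's flight at 450:

$$(l,p)\succ_0(l',p')\ \equiv\ l=\text{LOT}\wedge p=500\wedge l'\neq\text{LOT}\wedge p'=450.$$

No pair of flights is ranked in opposite ways. We would like this to be enough to exclude cycles of every length.

For two arbitrary strict partial orders it is not enough. The main preservation theorem of [Cho07] (Theorem 1, both there and here) says that it is enough when one of them is an *interval order*.

The proof in [Cho07] chooses a shortest cycle, argues that its edges alternate between the two relations, reconnects two edges to obtain a shorter cycle, and examines the remaining case of length two. That proof is already brief, and our aim is to remove these steps. We show that every edge of the interval order enters a set that excludes the edge's starting point and that no edge leaves. There is no minimal counterexample, no alternating form and no modification of cycles. The same set also describes the closure explicitly.

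Sections 2 and 3 contain the definitions. Section 4 proves the main theorem and its consequences. Section 5 treats weak-order extensions. Section 6 compares our argument with earlier ones, and Section 7 concludes. None of the proofs depends on a cited result.

## 2 Basic notions

A *preference relation* is a binary relation on the set of all tuples over a schema. This set may be infinite. A preference relation $\succ$ is:

- a *strict partial order* (SPO) if it is irreflexive and transitive;
- an *interval order* (IO) if it is an SPO and
$$x\succ y\ \wedge\ z\succ w\ \Rightarrow\ x\succ w\ \vee\ z\succ y;$$
- a *weak order* (WO) if it is an SPO and its complement is transitive, that is,
$$x\succ y\ \Rightarrow\ x\succ z\ \vee\ z\succ y\qquad\text{for every } z.$$

We write $x\succeq y$ for "$x\succ y$ or $x=y$".

We regard the pairs in a relation as directed edges. The *transitive closure* $TC(\succ)$ consists of the pairs joined by a path with at least one edge. It is an SPO exactly when $\succ$ has no cycle, where a loop counts as a cycle.

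## 3 Preference revisions

An original relation $\succ$ is combined with a revising relation $\succ_0$ by *union*, *prioritized composition* or *Pareto composition*:

$$\begin{aligned}
x\,({\succ_0}\cup{\succ})\,y\ &\equiv\ x\succ_0 y\ \vee\ x\succ y,\\
x\,({\succ_0}\rhd{\succ})\,y\ &\equiv\ x\succ_0 y\ \vee\ (x\succ y\wedge y\not\succ_0 x),\\
x\,({\succ_0}\otimes{\succ})\,y\ &\equiv\ (x\succ_0 y\wedge y\not\succ x)\ \vee\ (x\succ y\wedge y\not\succ_0 x).
\end{aligned}$$

**Definition 1** [Cho07]. Let $t_1\succ_0 t_2$. The pair $(t_1,t_2)$ is a *0-conflict* if $t_2\succ t_1$. It is a *1-conflict* if there are $s_1,\dots,s_k$, with $k\ge1$, such that

$$t_2\succ s_1\succ\cdots\succ s_k\succ t_1\qquad\text{and}\qquad t_1\not\succ_0 s_k\not\succ_0\cdots\not\succ_0 s_1\not\succ_0 t_2.$$

The relation $\succ$ is *$i$-compatible* with $\succ_0$ if there is no $i$-conflict.

Note that 0-compatibility is symmetric in the two relations. It also makes every negated conjunct in the definitions of $\rhd$ and $\otimes$ redundant, so all three compositions of 0-compatible relations equal their union.

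## 4 Query modification

### 4.1 Compatible revisions

**Theorem 1.** *Let $\succ$ and $\succ_0$ be 0-compatible, one of them an IO and the other an SPO, and let $\theta\in\{\cup,\rhd,\otimes\}$. Then $TC({\succ_0}\,\theta\,{\succ})$ is an SPO. If the IO is a WO, then $TC({\succ_0}\,\theta\,{\succ})={\succ_0}\,\theta\,{\succ}$.*

*Proof.* The composition is the union, so by symmetry we may take $\succ_0$ to be the IO. Since $\succ_0$ is irreflexive and there are no 0-conflicts,

$$u\succeq z\ \Rightarrow\ z\not\succ_0 u. \tag{1}$$

For a tuple $a$, let

$$L(a)=\{z\mid a\succ_0 u\succeq z\text{ for some }u\}.$$

By (1), $a\notin L(a)$. Moreover, *no edge leaves $L(a)$*. Indeed, let $a\succ_0 u\succeq z$.

- If $z\succ w$, then $a\succ_0 u\succeq w$.
- If $z\succ_0 w$, then the IO condition gives $a\succ_0 w$ or $z\succ_0 u$, and (1) excludes the latter.

In both cases $w\in L(a)$. An edge $a\succ_0 b$ enters $L(a)$, so no path leads from $b$ back to $a$. A cycle would therefore consist of $\succ$-edges only, which is impossible in an SPO. This proves the first claim.

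Now let $\succ_0$ be a WO. If $x\succ_0 y\succ z$, then $z\not\succ_0 y$ by (1), so $x\succ_0 z$. If $x\succ y\succ_0 z$, then $y\not\succ_0 x$ by (1), so again $x\succ_0 z$. As both relations are transitive, so is their union. ∎

The set $L(a)$ also tells us what the closure is.

**Corollary 1.** *Under the hypotheses of Theorem 1, with $\succ_0$ the IO,*

$$(x,y)\in TC({\succ_0}\,\theta\,{\succ})\quad\text{iff}\quad x\succ y\ \vee\ \exists a,u.\ x\succeq a\succ_0 u\succeq y.$$

*Proof.* The right-hand side exhibits a path from $x$ to $y$. Conversely, take any such path. If it has no $\succ_0$-edge, then $x\succ y$. Otherwise let its first $\succ_0$-edge start at $a$. Then $x\succeq a$, and the rest of the path stays in $L(a)$, so $y\in L(a)$. ∎

Thus, when the hypotheses hold and both relations are given by first-order formulas, the closure has a first-order definition of linear size. No fixpoint computation is needed, even if the formulas refer to stored relations.

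**Example 2.** In Example 1, the relation $\succ_0$ is the Cartesian product of two disjoint sets, and hence an IO. For $a=(\text{LOT},500)$, the set $L(a)$ consists of the other airlines' flights priced at 450 or more. By Corollary 1, the revised preference is the SPO defined by

$$(l=l'\wedge p<p')\ \vee\ (l=\text{LOT}\wedge p\le500\wedge l'\ne\text{LOT}\wedge p'\ge450).$$

### 4.2 Prioritized revisions

Theorem 2 of [Cho07] permits some conflicts and is proved there by a second minimal-cycle argument. It is in fact a consequence of Theorem 1.

**Theorem 2.** *If $\succ_0$ is an IO and $\succ$ is an SPO that is 1-compatible with $\succ_0$, then $TC({\succ_0}\rhd{\succ})$ is an SPO.*

*Proof.* Define $x\succ_1 y\equiv x\succ y\wedge y\not\succ_0 x$, and let ${\succ_2}=TC(\succ_1)$. The relation $\succ_2$ is transitive and contained in $\succ$, so it is an SPO.

Suppose $t_1\succ_0 t_2$. A $\succ_1$-path from $t_2$ to $t_1$ cannot be a single edge, by the definition of $\succ_1$. A longer one would make $(t_1,t_2)$ a 1-conflict. Hence $\succ_2$ and $\succ_0$ are 0-compatible, and Theorem 1 applies to

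$$TC({\succ_0}\cup{\succ_2})=TC({\succ_0}\cup{\succ_1})=TC({\succ_0}\rhd{\succ}).\qquad∎$$

## 5 Weak-order extensions

The last theorem of [Cho07] also concerns interval orders. It is obtained there by iterating rules with negation and invoking a termination theorem for Constraint Datalog. The iteration can be replaced by a classical construction, the *trace* of an interval order [Fis70, Fis85].

An *ERO formula* is a first-order formula whose atoms compare a variable with a variable or a constant. The comparisons are $=$ and $\neq$ over an infinite domain $\mathcal D$, and the usual order comparisons over the rationals.

**Theorem 3.** *Every IO $\succ$ defined by an ERO formula $C$ is contained in a WO $\succ'$ defined by an ERO formula. A quantifier-free such formula can be computed in exponential time.*

*Proof.* Put

$$x\succ' y\ \equiv\ \exists z.\ C(x,z)\wedge\neg C(y,z). \tag{2}$$

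If $x\succ y$, then $z=y$ is a witness, so $\succ'$ contains $\succ$. The IO condition says that any two of the sets $D(x)=\{z\mid x\succ z\}$ are comparable under inclusion. Therefore $x\succ' y$ means $D(x)\supsetneq D(y)$, and $x\not\succ' y$ means $D(x)\subseteq D(y)$. The first relation is an SPO and the second is transitive, so $\succ'$ is a WO.

Formula (2) is an ERO formula of linear size $n$, counting the attributes of the schema. It remains to eliminate quantifiers, which is standard. The *type* of a valuation records which atoms over its variables and the constants of $C$ are true.

A type can be extended to one more variable in $O(n)$ ways. The new value equals a constant or an earlier value, is a fresh element of $\mathcal D$, or lies in one of the open intervals determined by the rational constants and earlier values. Every valuation of the given type admits each of these extensions, because $\mathcal D$ is infinite and the rationals are dense without endpoints.

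By induction on subformulas, truth depends only on the type and can be computed by branching over these extensions at each quantifier. Enumerate the types of $(x,y)$ in the same way, and output the disjunction of those that satisfy (2). There are at most $n$ variables, so this takes time $2^{O(n\log n)}$. ∎

## 6 Related work

### 6.1 Preference revision

Theorems 1–3 are due to Chomicki [Cho07]. Precursors of the first two appear in [CS05], where a single-chain condition takes the place of the IO condition and the proofs also use shortest cycles. The relation $\succ_2$ of Section 4.2 occurs in [Cho07] in a test for 1-compatibility. Here it serves to reduce one theorem to the other. The order-theoretic part of Theorem 3 is classical, and we claim only that it shortens the derivation.

### 6.2 Acyclic unions in other settings

Versions of the acyclicity statement are known elsewhere. Herlihy and Wing [HW90] use one to prove that linearizability is a local property, with real-time precedence as the interval order. They argue from a minimal cycle, as do Doherty et al. [DDDW18] and the recent preprint [FIFO26]. Mertzios [Mer15] analyzes cycles to obtain a common linear extension of two non-contradicting finite orders. Lin [Lin14] approaches locality differently, by merging the linearizations of individual objects according to invocation times. That setting supplies interval endpoints and a second order made of disjoint chains.

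Our local inference, from $a\succ_0 u\succeq z\succ_0 w$ to $a\succ_0 w$, is not new. It is the shortcut behind the minimal-cycle proofs, and it has the form of Lamport's axiom A4 for system executions [Lam86]. Our contribution is to apply it once, to a fixed set, so that no cycle has to be selected or transformed. We have not found this argument in the literature, although it is elementary enough that it may have been noticed before.

## 7 Conclusions and future work

For an interval order and a 0-compatible strict partial order, preservation of the SPO axioms comes down to the fact that no edge leaves $L(a)$. This fact also gives a formula for the revised relation. It covers 1-compatible prioritized revision by an interval order as well, once the overridden preferences are discarded.

The argument does not cover Pareto composition in the presence of conflicts. That operator can delete edges of the interval order itself, and $L(a)$ need no longer be closed. It would be useful to find a set that plays the same role there.

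## References

[Cho03] J. Chomicki. Preference formulas in relational queries. *ACM Transactions on Database Systems* 28(4):427–466, 2003.

[Cho07] J. Chomicki. Database querying under changing preferences. *Annals of Mathematics and Artificial Intelligence* 50:79–109, 2007. We refer to the arXiv version of July 2006.

[CS05] J. Chomicki and J. Song. Monotonic and nonmonotonic preference revision. arXiv:cs/0503092, 2005.

[DDDW18] S. Doherty, J. Derrick, B. Dongol and H. Wehrheim. Causal linearizability: compositionality for partially ordered executions. arXiv:1802.01866, 2018.

[FIFO26] *The FIFO queue is in Common2.* Preprint, arXiv:2612.22825, 2026.

[Fis70] P. C. Fishburn. Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology* 7:144–149, 1970.

[Fis85] P. C. Fishburn. *Interval Orders and Interval Graphs.* Wiley, 1985.

[HW90] M. P. Herlihy and J. M. Wing. Linearizability: a correctness condition for concurrent objects. *ACM Transactions on Programming Languages and Systems* 12(3):463–492, 1990.

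[Lam86] L. Lamport. On interprocess communication, Part I: Basic formalism. *Distributed Computing* 1(2):77–85, 1986.

[Lin14] H. Lin. A constructive proof on the compositionality of linearizability. arXiv:1412.8324, 2014.

[Mer15] G. B. Mertzios. The recognition of simple-triangle graphs and of linear-interval orders is polynomial. *SIAM Journal on Discrete Mathematics* 29(3):1150–1185, 2015.
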